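# A Quadratic Sample Size Threshold for Sparse Poisson Regression under the Weighted Score Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Xie and Xu bounded the $\ell_1$ error of a penalized weighted score estimator in sparse Poisson regression. They assumed $p$ covariates bounded by $R$, a restricted eigenvalue $\kappa^2$ for the Hessian of their loss, and a sample size $n$ quadratic in the sparsity $s$. We show that, under the first two assumptions, no estimator can dispense with the third. Fix the cone constant, and let $10\le s\le\sqrt p$, $n\gtrsim R^2s\log p$ and $\alpha\le1/2$. The minimax $\ell_1$ error at confidence $1-\alpha$ has order $s\kappa^{-2}\sqrt{\log(p/\alpha)/n}$ when this quantity is below a small multiple of $1/R$. It is infinite when the quantity exceeds a large multiple of $1/R$. A convex estimator with shifted weights attains the rate uniformly over the intensities. We also give examples in the class, with $p=n$ and $s\le n^{1/3}$, on which penalized likelihood is polynomially suboptimal. With probability tending to one, its global minimizers under the Lasso, SCAD, MCP or $\ell_0$ penalty, however tuned, have error at least of order $\min\{1,s^{3/2}\sqrt{\log p/n}\}$. For the Lasso, $s^{3/2}$ can be replaced by $s^2$.

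**Keywords:** Poisson regression; weighted score function; minimax lower bound; restricted eigenvalue.

## 1 Introduction

In Poisson regression one observes fixed covariates $x_1,\dots,x_n\in\mathbb R^p$ and independent counts $y_i\sim\mathrm{Poisson}(\mu_i)$, with $\log\mu_i=x_i^T\beta^*$. We study how accurately $\beta^*$ can be estimated when it has at most $s$ nonzero coordinates and $p$ may exceed $n$.

For Gaussian linear models the answer is well understood. Under a restricted eigenvalue condition the Lasso has $\ell_1$ error of order $s\sqrt{\log p/n}$ (Bickel et al., 2009). This rate is essentially minimax (Bellec et al., 2018), and good designs need only $n\gtrsim s\log p$. For generalized linear models, Abramovich and Grinshtein (2016) proved minimax bounds when the variances are bounded above and below. Lee and Courtade (2020) gave prediction lower bounds in terms of the spectrum of the design. Jiang et al. (2015) and Rohban et al. (2015) obtained lower bounds for sparse Poisson models with the identity link. Lerasle and Roche (2026) studied unpenalized Poisson regression with Gaussian design.

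Jia, Xie and Xu (2019), referred to below as JXX, adapted the idea of the square-root Lasso (Belloni et al., 2011) to counts. They divide each term of the score by its standard deviation, which allows a penalty level $\lambda\asymp\sqrt{\log(p/\alpha)/n}$ that does not involve $\beta^*$. Sardy et al. (2026) use such losses for general exponential families. For covariates bounded by $R$ and a restricted eigenvalue $\kappa^2$ of the Hessian, the main result of JXX has the form
$$\|\hat\beta-\beta^*\|_1\lesssim\frac{\lambda s}{\kappa^2}\qquad\text{provided that}\qquad \lambda s\lesssim\frac{\kappa^2}{R}.\tag{1.1}$$

The proviso asks for $n\gtrsim s^2\log p$. Such requirements are familiar from arguments that control the third derivative of the loss (Bach, 2010; Li et al., 2015; Ostrovskii and Bach, 2021). For sub-Gaussian designs and bounded signals, other arguments need only $n\gtrsim s\log p$ (Negahban et al., 2012). One might therefore suspect that the proviso is an artifact of the proof.

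We show that it is necessary for every estimator. Let $10\le s\le\sqrt p$, $n\gtrsim R^2s\log p$ and $\alpha\le 1/2$, and fix the cone constant of the eigenvalue condition. Then both halves of (1.1) are optimal up to constants, jointly in $n,p,s,\kappa,R$ and $\alpha$. Once the proviso fails by a large enough constant factor, the minimax error is infinite, although the parameter remains identifiable. We know of no earlier lower bound showing that a quadratic condition of this kind is needed for consistent estimation in a sparse generalized linear model. The result concerns the eigenvalue condition of JXX, which permits small intensities. We make no such claim for a condition on the Fisher information.

JXX also found in simulations that their method outperforms the $\ell_1$ penalized likelihood. We prove a polynomial separation on explicit examples with $s\le n^{1/3}$. It holds with probability tending to one, for global minimizers under any common nondecreasing subadditive coordinatewise penalty. The closest result that we know is that of Zhang et al. (2017) for linear regression. There, separable penalties have bad local minima and best subset selection is the optimal method. Here the $\ell_0$ penalty also fails, and the optimal method is convex.

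Section 2 explains the source of the threshold and introduces the shifted weights. Section 3 states the lower and upper bounds. Section 4 contains the comparison with penalized likelihood. All proofs are in Section 5.

## 2 Penalized weighted score function at low intensities

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $X$ for the matrix with rows $x_i^T$, and $T$ for the support of $\beta^*$. The vector $\mathbf 1_B$ is the indicator of $B$, $e_j$ is the $j$th coordinate vector, and $\delta_B$ is the restriction of $\delta$ to $B$. The letter $C$ denotes absolute constants that may change from line to line. Define
$$G(u)=-\log(1-u)\quad(0\le u<1),\qquad G(u)=\infty\quad(u\ge1).$$
Thus $u\le G(u)\le2u$ for $u\le1/2$.

### 2.2 The weighted score function revisited

The estimator of JXX minimizes $f_0(\beta)+\lambda\|\beta\|_1$, where
$$f_0(\beta)=\frac1n\sum_{i=1}^n\big(y_ie^{-x_i^T\beta/2}+e^{x_i^T\beta/2}\big).$$
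Its Hessian at $\beta^*$ is $\frac1{4n}\sum_i(y_i/\sqrt{\mu_i}+\sqrt{\mu_i})x_ix_i^T$. Put
$$Q(\delta)=\frac1{4n}\sum_{i=1}^n\sqrt{\mu_i}\,(x_i^T\delta)^2 .$$
Then
$$\delta^T\nabla^2f_0(\beta^*)\delta\ge Q(\delta)\ \text{ for every outcome},\qquad \mathbb E\,\delta^T\nabla^2f_0(\beta^*)\delta=2Q(\delta).\tag{2.1}$$

The form $Q$ weights an observation by $\sqrt{\mu_i}$, whereas the Fisher information weights it by $\mu_i$. Suppose that one observation of intensity $1$ is replaced by $k$ observations of intensity $k^{-2}$ with the same covariates. The contribution to $nQ$ is unchanged, but the expected count drops to $1/k$. If this is done to the constant row of a $k\times k$ Hadamard matrix, the number of rows less than doubles. A sample of size $n$ built from such rows has a well conditioned $Q$, yet only about $n/k^2$ events carry information on the sum of the $k$ coefficients. Both of our constructions exploit this, with $k\asymp s$.

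### 2.3 A shifted weight

JXX calibrate $\lambda$ through exponential moments of $(y_i-\mu_i)/\sqrt{\mu_i}$. These are unbounded as $\mu_i\to0$, and a minimax statement needs a bound that is uniform in the intensities. We therefore replace the denominator $\sqrt{\mu_i}$ by $\sqrt{\mu_i}+\tau$. For $\tau>0$ let
$$\phi_\tau(y,\eta)=\frac y\tau\log\big(1+\tau e^{-\eta/2}\big)+e^{\eta/2}-\tau\log\big(e^{\eta/2}+\tau\big),$$
and let $\phi_0(y,\eta)=ye^{-\eta/2}+e^{\eta/2}$ be its limit as $\tau\to0$. The derivative in $\eta$ is
$$\phi_\tau'(y,\eta)=\frac{e^\eta-y}{2(e^{\eta/2}+\tau)}.\tag{2.2}$$
Define
$$\hat\beta_\tau\in\arg\min_\beta\{f_\tau(\beta)+\lambda\|\beta\|_1\},\qquad f_\tau(\beta)=\frac1n\sum_{i=1}^n\phi_\tau(y_i,x_i^T\beta).\tag{2.3}$$
The function $f_\tau$ is convex and bounded below, so a minimizer exists for $\lambda>0$. We shall let $\tau$ depend on the confidence level, in the spirit of Catoni (2012).

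## 3 Finite-sample lower and upper bounds on $\|\hat\beta-\beta^*\|_1$

Let $R\ge1$, $\kappa>0$ and $L>1$. We use the following conditions on the pair $(X,\beta^*)$.

- **(I)** $|x_{ij}|\le R$ for all $i,j$, and $\frac1n\sum_ix_{ij}^2=1$ for all $j$.
- **(II)** $|T|\le s$.
- **(III)** $Q(\delta)\ge\kappa^2\|\delta_T\|_2^2$ whenever $\|\delta_{T^c}\|_1\le L\|\delta_T\|_1$.
- **(III⁺)** $Q(\delta)\ge\kappa^2\|\delta\|_2^2$ whenever $\|\delta\|_1\le(1+L)\sqrt s\,\|\delta\|_2$.

Let $\mathcal C$ be the class of pairs satisfying (I), (II) and (III). Let $\mathcal C^+\subseteq\mathcal C$ be the class satisfying (I), (II) and (III⁺).

JXX state (III) for the random Hessian. By (2.1), our version implies theirs for every outcome. Conversely, if theirs holds with probability at least $1/2$, then ours holds with $\kappa/2$ in place of $\kappa$. Our bounds hold whether or not their growth condition $n\le p\le o(e^{n^{1/5}})$ is satisfied.

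We measure accuracy by the minimax quantile (see Ma et al., 2024),
$$\mathcal M_q(\mathcal C)=\inf_{\hat\beta}\ \inf\Big\{r\ge0:\ \sup_{(X,\beta^*)\in\mathcal C}\mathbb P\big(\|\hat\beta-\beta^*\|_q>r\big)\le\alpha\Big\},$$
with $\inf\emptyset=\infty$. The estimator may use the counts, the design and all parameters of the class.

**Theorem 3.1 (Lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\alpha\le1/2$, $5\le s\le p/10$ and $n\ge C_0L^2R^2s\log p$, and put*
$$u_0=c_0\frac{Rs}{\kappa^2}\sqrt{\frac{\log(p/(s\alpha))}{n}} .$$

*(i) For every $q\in[1,2]$,*
$$\mathcal M_q(\mathcal C^+)\ge\frac{s^{1/q-1}}{R}\,G(u_0).$$

*(ii) Suppose that $R=1$ and $u_0\ge1$. There is a design with entries $\pm1$ on which every estimator satisfies $\mathbb P(\|\hat\beta-\beta^*\|_2\ge1/\sqrt2)>\alpha$ for some $\beta^*$ with $(X,\beta^*)\in\mathcal C^+$. For this $\beta^*$, both $\|\beta^*\|_2$ and $\max_i\mu_i$ are bounded by a constant depending only on $\kappa$.*

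**Remark 3.2.** The infinite value in (i) is not caused by a lack of identifiability, since (III⁺) makes $X$ injective on $s$-sparse vectors. Part (ii) shows that bounding the signal and the intensities from above does not restore consistency. The construction does need some intensities to be of order $\kappa^4/s^2$ or smaller.

The next theorem gives an upper bound of the same form. Put $c=(L+1)/(L-1)$, so that $L=(c+1)/(c-1)$.

**Theorem 3.3 (Upper bound).** *Let $(X,\beta^*)\in\mathcal C$ and $0<\alpha<1$. In (2.3) choose either*
$$\text{(a)}\quad\lambda=c\sqrt{\frac{\log(2p/\alpha)}n},\quad\tau=\frac{R\lambda}{c},\qquad\text{or}\qquad\text{(b)}\quad\lambda=\frac{cR}\alpha\sqrt{\frac{2\log(2p)}n},\quad\tau=0.$$
*Let $h=2(1+L)^2R\lambda s/\kappa^2$. With probability at least $1-\alpha$, every minimizer satisfies*
$$\|\hat\beta_\tau-\beta^*\|_1\le G(h)/R .$$
*If (III⁺) holds, then on the same event $\|\hat\beta_\tau-\beta^*\|_2\le G(h)/(R\sqrt s)$.*

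Neither choice uses $s$, $\kappa$ or the intensities. Choice (b) is the original estimator of JXX with a larger penalty level. For fixed $R$ and $\alpha$ it has the same rate as (a). Combining Theorem 3.1 with choice (a) gives the main conclusion.

**Corollary 3.4.** *Let $0<\alpha\le1/2$, $10\le s\le\sqrt p$ and $n\ge C_0L^2R^2s\log p$. Put*
$$u=\frac{Rs}{\kappa^2}\sqrt{\frac{\log(p/\alpha)}n},\qquad C_L=\frac{3(1+L)^3}{L-1}.$$
*Both $R\,\mathcal M_1(\mathcal C)$ and $R\sqrt s\,\mathcal M_2(\mathcal C^+)$ lie between $G(c_0u/2)$ and $G(C_Lu)$. In particular:*

*(i) If $u\le1/(2C_L)$, then, up to factors depending only on $L$,*
$$\mathcal M_1(\mathcal C)\asymp\frac s{\kappa^2}\sqrt{\frac{\log(p/\alpha)}n},\qquad\mathcal M_2(\mathcal C^+)\asymp\frac1{\kappa^2}\sqrt{\frac{s\log(p/\alpha)}n}.$$

*(ii) If $u\ge2/c_0$, then $\mathcal M_1(\mathcal C)=\mathcal M_2(\mathcal C^+)=\infty$.*

**Remark 3.5.** The threshold is at
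$$n\asymp R^2s^2\kappa^{-4}\log(p/\alpha).$$
Case (ii) is compatible with $n\ge C_0L^2R^2s\log p$ once $s\ge CL^2\kappa^4$. In case (i) we have $\mathcal M_2(\mathcal C^+)\le s^{-1/2}$. Hence, for large $s$, reducing the sample size by a constant factor takes the minimax $\ell_2$ error from nearly zero to infinity.

**Remark 3.6.** The dependence on $\alpha$ also differs from the Gaussian linear model. There the Lasso keeps the rate $s\sqrt{\log(p/s)/n}$ for $\alpha$ as small as $(s/p)^s$ (Bellec et al., 2018). Here the factor $\log(p/\alpha)$, which enters the upper bound through a union bound, cannot be improved.

## 4 Comparison with penalized likelihood

We compare the two methods on an explicit example. Call $\rho:[0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing and subadditive and $\rho(0)=0$. The Lasso, SCAD, MCP, capped $\ell_1$ and $\ell_0$ penalties are admissible at every tuning. Consider
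$$\tilde\beta\in\arg\min_\beta\Big\{\ell(\beta)+\sum_{j=1}^p\rho(|\beta_j|)\Big\},\qquad\ell(\beta)=\frac1n\sum_{i=1}^n\big(e^{x_i^T\beta}-y_ix_i^T\beta\big).\tag{4.1}$$

Let $n$ and $s$ be powers of two with $128\le s\le n^{1/3}$. Put $k=s/2$ and $d=n/(4k)$, and let $p\ge s+d-1$.

Let $H_1,\dots,H_{k-1}\in\{\pm1\}^k$ be the nonconstant rows of the Sylvester–Hadamard matrix. Let $H_k=\dots=H_{2k}=\mathbf 1$ be $k+1$ copies of its constant row. Let $\Omega=\{\pm1\}^{\log_2d}$, whose characters are the products of subsets of the coordinates. Choose nonconstant characters $\chi_1,\dots,\chi_{p-s}$ so that each of the $d-1$ nonconstant characters occurs at least once.

The $n$ observations are indexed by $(i,\epsilon,\omega)\in[2k]\times\{\pm1\}\times\Omega$. Set
$$x_{i\epsilon\omega}=\big(H_i,\ \epsilon H_i,\ \chi_1(\omega),\dots,\chi_{p-s}(\omega)\big),\qquad\beta^*=\Big(-\frac{2\log k}k\mathbf 1,\ \frac tk\mathbf 1,\ 0\Big),\tag{4.2}$$
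where
$$\theta=\frac18\sqrt{\frac{\log n}n},\qquad t=\min\Big\{1,\frac{k^{3/2}\theta}{14}\Big\}.$$

**Theorem 4.1.** *The pair (4.2) has all intensities at most $1$. It belongs to $\mathcal C$ with $R=1$, $\kappa=1/4$ and any $L$, and to $\mathcal C^+$ if $p=s+d-1$. There is an event, whose probability tends to one as $n\to\infty$ uniformly in $s$ and $p$, on which the following hold.*

*(i) For every admissible $\rho$, every global minimizer in (4.1) satisfies*
$$\|\tilde\beta-\beta^*\|_1\ge2^{-11}\min\Big\{1,\ s^{3/2}\sqrt{\frac{\log n}n}\Big\}.$$

*(ii) If $\rho(v)=\bar\lambda v$ for some $\bar\lambda\ge0$, every minimizer satisfies*
$$\|\tilde\beta-\beta^*\|_1\ge2^{-11}\min\Big\{1,\ s^{2}\sqrt{\frac{\log n}n}\Big\}.$$

**Remark 4.2.** Take $p=n$. On these examples the weighted score is $\ell_1$ consistent when $n\gg s^2\log p$, by Theorem 3.3. Penalized likelihood requires $n\gg s^3\log p$, and its Lasso version requires $n\gg s^4\log p$. For instance, at $s=n^{1/3}$ the weighted score error is $O(n^{-1/6}\sqrt{\log n})$ at any fixed confidence level, while the error of (4.1) stays bounded away from zero.

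**Remark 4.3.** The event does not depend on $\rho$, so the theorem covers cross-validation and even tuning that uses $\beta^*$. It also covers the data-driven Lasso weights of Ivanoff et al. (2016), which are equal across coordinates for a $\pm1$ design. It does not cover nonseparable penalties, general coordinate-dependent weights, or local minimizers.

## 5 Proofs

**Proof of Theorem 3.1.** We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $A$ has $m$ independent isotropic rows of sub-Gaussian norm at most $K$, and $g$ is a standard Gaussian vector, then for every bounded set $U$,
$$\mathbb E\sup_{v\in U}\big|\|Av\|_2-\sqrt m\|v\|_2\big|\le CK^2\,\mathbb E\sup_{v\in U}|g^Tv| .$$

**Lemma 5.1.** *Let $z$ be a random vector in $\{\pm1\}^d$ with $\|z^Tv\|_{\psi_2}\le K\|z^Tv\|_{L_2}$ for all $v$. For every $m$ there are $z_1,\dots,z_m$ in the support of $z$ such that, for all $v$,*
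$$\Big(\frac1m\sum_{i=1}^m(z_i^Tv)^2\Big)^{1/2}\ge\|z^Tv\|_{L_2}-CK^2\sqrt{\frac{\log(2d)}m}\,\|v\|_1 .$$

*Proof.* Let $\Sigma=\mathbb Ezz^T$. On the range of $\Sigma$, the vector $\Sigma^{-1/2}z$ is isotropic with sub-Gaussian norm at most $K$. Apply the inequality to independent copies of this vector, with $U=\{\Sigma^{1/2}v:\|v\|_1\le1\}$. Since $\Sigma_{jj}=1$, we have $\mathbb E\|\Sigma^{1/2}g\|_\infty\le\sqrt{2\log(2d)}$. Choose a realization for which the supremum is at most its mean, and use homogeneity in $v$. ∎

Steps 1 to 3 treat $R=1$.

*Step 1: the design.* Let $k$ be the largest even integer with $2k+1\le s$, so that $k\ge s/4$. Let $M=\lfloor(p-1)/k\rfloor-1$. Then
$$M>2p/s-2\ge\max\{18,\ p/s\}.$$
Split $\{2,\dots,p\}$ into blocks $B_0,B_1,\dots,B_M$ of size $k$ and a possibly empty remainder $B_{M+1}$.

Let $m=k\lfloor n/(4k)\rfloor$. For $C_0$ large, $n/5\le m\le n/4$. Let $r$ be the least even integer with $r\ge\sqrt k$, so that $r\le\min\{k,2\sqrt k\}$.

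For $\delta\in\mathbb R^p$, write $S_b=\sum_{j\in B_b}\delta_j$ and $S=(S_1,\dots,S_{M+1})$. Obtain $\delta^\perp$ from $\delta$ by subtracting $S_b/k$ from each coordinate in $B_b$, for $0\le b\le M$. Then
$$|\delta_1|\le\|\delta^\perp\|_2,\qquad\|\delta\|_2\le\|\delta^\perp\|_2+\frac{|S_0|}{\sqrt k}+\frac{\|S\|_2}{\sqrt k}.\tag{5.1}$$

All entries of $X$ will be $\pm1$, and the first column will be identically $1$. Call a sign vector *balanced* if its entries sum to zero. There are three groups of rows.

*Group 1 ($m$ rows).* Let $z_1=1$, let $z$ be uniformly balanced on each of $B_0,\dots,B_M$, and let it be uniform on $B_{M+1}$, independently across blocks. Then $z^T\delta=z^T\delta^\perp$. Two entries of a balanced block have covariance $-1/(k-1)$, so $\mathbb E(z^T\delta)^2\ge\|\delta^\perp\|_2^2$.

A balanced block can be generated by drawing a uniform perfect matching and giving each pair opposite random signs. Given the matchings, $z^T\delta-\delta_1$ is a Rademacher sum whose squared coefficients add up to at most $2\|\delta^\perp\|_2^2$. Hence Lemma 5.1 applies with an absolute $K$. We take the $m$ vectors it provides as rows.

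*Group 2 ($m$ rows).* Start from a sign vector with first entry $1$ that has sum $r$ on $B_0$ and is balanced on $B_1,\dots,B_M$. To pass from one row to the next, shift each of $B_0,\dots,B_M$ cyclically by one place and negate the entries in $B_{M+1}$. Since $k$ is even and divides $m$, the average of these rows is $e_1+(r/k)\mathbf 1_{B_0}$.

*Group 3 ($2m$ rows).* Let $\sigma_1,\dots,\sigma_m$ be given by Lemma 5.1 for the uniform law on $\{\pm1\}^{M+1}$. For $i\in[m]$ and $\epsilon=\pm1$, include the row
$$x_{i\epsilon}=e_1-\mathbf 1_{B_0}+\epsilon\sum_{b=1}^{M+1}\sigma_{ib}\mathbf 1_{B_b}.$$

The remaining $n-4m$ rows repeat a row of group 1. Condition (I) holds with $R=1$.

*Step 2: the parameters.* Let $\nu=(1680\kappa^2)^2$, let $t>0$ be arbitrary, and put $a=t+2\log k$. For $b\in[M]$ define
$$\beta^b=(\log\nu)e_1+\frac ak\mathbf 1_{B_0}+\frac tk\mathbf 1_{B_b}.$$
This vector has at most $2k+1\le s$ nonzero entries. Under $\beta^b$ the intensities are as follows.

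| Rows | Intensity |
|---|---|
| Group 1 | $\nu$ |
| Group 2 | $\nu e^{ar/k}\ge\nu$ |
| Group 3, $\epsilon=\sigma_{ib}$ | $\nu k^{-2}$ |
| Group 3, $\epsilon=-\sigma_{ib}$ | $\nu k^{-2}e^{-2t}$ |

We claim that (III⁺) holds for every $b$ and $t$. Let $N_1$ and $N_2$ be the root mean squares of $x^T\delta$ over groups 1 and 2. Let $N_3$ be the root mean square over the $m$ rows of group 3 with $\epsilon=\sigma_{ib}$. Dropping all other rows gives
$$Q(\delta)\ge\frac{\sqrt\nu}{20}\big(N_1^2+N_2^2+N_3^2/k\big).\tag{5.2}$$

Let $\gamma=C\sqrt{\log p/n}\,\|\delta\|_1$, with $C$ large enough to cover both uses of Lemma 5.1. Group 1 gives
$$\|\delta^\perp\|_2\le N_1+\gamma .$$
For group 2, Jensen's inequality gives $N_2\ge|\delta_1+rS_0/k|$. Since $r\ge\sqrt k$,
$$|S_0|/\sqrt k\le N_2+|\delta_1|\le N_1+N_2+\gamma .$$
For group 3, put $v=S+(\delta_1-S_0)e_b\in\mathbb R^{M+1}$, so that $\|v\|_1\le\|\delta\|_1$. When $\epsilon=\sigma_{ib}$ we have $x_{i\epsilon}^T\delta=\sigma_{ib}\,\sigma_i^Tv$. Hence $\|v\|_2\le N_3+\gamma$, and
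$$\frac{\|S\|_2}{\sqrt k}\le\frac{N_3+\gamma+|\delta_1|+|S_0|}{\sqrt k}\le2N_1+N_2+\frac{N_3}{\sqrt k}+3\gamma .$$
Substituting the three bounds in (5.1),
$$\|\delta\|_2\le4N_1+2N_2+N_3/\sqrt k+5\gamma .$$
If $\|\delta\|_1\le(1+L)\sqrt s\|\delta\|_2$ and $C_0$ is large, then $5\gamma\le\|\delta\|_2/2$. The Cauchy–Schwarz inequality now gives $\|\delta\|_2^2\le84(N_1^2+N_2^2+N_3^2/k)$. By (5.2),
$$Q(\delta)\ge\frac{\sqrt\nu}{1680}\|\delta\|_2^2=\kappa^2\|\delta\|_2^2,$$
which proves the claim.

*Step 3: the information stays bounded as $t\to\infty$.* Let $P_b$ be the law of the counts under $\beta^b$. Only group 3 depends on $b$. Put
$$D=2m\nu k^{-2}(1-e^{-t})^2.$$
For product Poisson laws $P,P'$ with means $(\mu_i),(\mu_i')$,
$$\mathbb E_{P'}\Big(\frac{dP}{dP'}\Big)^2=\exp\sum_i\frac{(\mu_i-\mu_i')^2}{\mu_i'},\qquad\int\sqrt{dP\,dP'}=\exp\Big(-\frac12\sum_i\big(\sqrt{\mu_i}-\sqrt{\mu_i'}\big)^2\Big).$$

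Let $P_0$ give every row of group 3 the intensity $\nu k^{-2}(1+e^{-2t})/2$, and let it agree with the $P_b$ on the other rows. Then
$$\log\mathbb E_{P_0}\Big(\frac{dP_b}{dP_0}\Big)^2=\frac{m\nu}{k^2}\,\frac{(1-e^{-2t})^2}{1+e^{-2t}}\le D .$$
Let $E_1,\dots,E_M$ be disjoint events. Two applications of the Cauchy–Schwarz inequality give
$$\frac1M\sum_{b=1}^MP_b(E_b)\le\frac1M\sum_{b=1}^M\sqrt{e^DP_0(E_b)}\le\sqrt{e^D/M}.$$
Also $\int\sqrt{dP_1dP_2}\ge e^{-D/2}$. Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$ (Tsybakov, 2009, Lemma 2.3) then gives $P_1(E_1^c)+P_2(E_2^c)\ge e^{-D}/2$. Therefore
$$\max_bP_b(E_b^c)\ge\max\Big\{1-\sqrt{e^D/M},\ \tfrac14e^{-D}\Big\}.\tag{5.3}$$

Suppose that $D\le\frac14\log(M/\alpha)$. If $M\ge1/\alpha$, the first term in (5.3) is at least $1-M^{-1/4}>1/2\ge\alpha$. If $M<1/\alpha$, then $\alpha<1/16$ and the second term is at least $\sqrt\alpha/4>\alpha$. In both cases $\max_bP_b(E_b^c)>\alpha$.

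Since $m\le n/4$ and $k\ge s/4$, we have $D\le8\cdot1680^2\,n\kappa^4s^{-2}(1-e^{-t})^2$. As $M\ge p/s$, the supposition holds whenever
$$1-e^{-t}\le10^{-4}\frac s{\kappa^2}\sqrt{\frac{\log(p/(s\alpha))}n}.\tag{5.4}$$

For $b\ne b'$ we have $\|\beta^b-\beta^{b'}\|_q=2t(2k)^{1/q-1}$. Given an estimator, the events $E_b=\{\|\hat\beta-\beta^b\|_q<t(2k)^{1/q-1}\}$ are therefore disjoint. Under (5.4), some $b$ satisfies
$$P_b\big(\|\hat\beta-\beta^b\|_q\ge t(2k)^{1/q-1}\big)>\alpha.\tag{5.5}$$
Now use $2k\le s$ and take the supremum over all $t$ allowed by (5.4). This proves (i) for $R=1$, with the constant $10^{-4}$.

*Step 4: general $R$, and part (ii).* Let $n'=\lceil n/R^2\rceil$ and $R'=\sqrt{n/n'}\in[R/\sqrt2,R]$. Build the design above with $n'$ rows, multiply it by $R'$, and append $n-n'$ zero rows. Replace each $\beta^b$ by $\beta^b/R'$.

Condition (I) holds. The intensities of the first $n'$ rows and the form $Q$ are unchanged. The appended counts have a law that does not depend on $b$, so Step 3 still applies. Distances are divided by $R'\le R$, and $1/\sqrt{n'}=R'/\sqrt n$. This proves (i) with $c_0=10^{-4}/\sqrt2$.

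Under the assumptions of (ii), inequality (5.4) holds for every $t$. Take $t=\sqrt k$ and $q=2$ in (5.5), which gives the radius $1/\sqrt2$. Since $a\le3\sqrt k$ and $r\le2\sqrt k$, all intensities are at most $e^6\nu$, and $\|\beta^b\|_2^2\le(\log\nu)^2+10$. ∎

**Proof of Theorem 3.3.** We may assume $h<1$.

*Step 1: the score.* We show that with probability at least $1-\alpha$,
$$\|\nabla f_\tau(\beta^*)\|_\infty\le\lambda/c.\tag{5.6}$$
By (2.2), the $j$th coordinate of the gradient is $-Z_j/(2n)$, where
$$Z_j=\sum_ia_{ij}(y_i-\mu_i),\qquad a_{ij}=\frac{x_{ij}}{\sqrt{\mu_i}+\tau}.$$

For choice (a), put $l=\log(2p/\alpha)$. Then $\sum_ia_{ij}^2\mu_i\le n$ and $|a_{ij}|\le b:=R/\tau=\sqrt{n/l}$. For $|v|<3/b$,
$$\log\mathbb Ee^{vZ_j}=\sum_i\mu_i\big(e^{va_{ij}}-1-va_{ij}\big)\le\frac{nv^2}{2(1-b|v|/3)}.$$
Chernoff's bound gives $\mathbb P(|Z_j|>\sqrt{2nl}+bl/3)\le2e^{-l}$ (Boucheron et al., 2013, Section 2.4). Since $\sqrt{2nl}+bl/3\le2\sqrt{nl}$, a union bound proves (5.6).

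For choice (b), the variables $(y_i-\mu_i)/\sqrt{\mu_i}$ are independent and centered, with variance one. Symmetrization and the maximal inequality for Rademacher sums give
$$\mathbb E\max_j|Z_j|\le2R\sqrt{2\log(2p)}\ \mathbb E\Big(\sum_i\frac{(y_i-\mu_i)^2}{\mu_i}\Big)^{1/2}\le2R\sqrt{2n\log(2p)}.$$
Markov's inequality proves (5.6).

*Step 2: curvature.* Write $v=e^{\eta/2}$. For $y\ge0$,
$$\phi_\tau''(y,\eta)=\frac{v(v^2+2v\tau+y)}{4(v+\tau)^2}\ge w(\eta):=\frac{v^2(v+2\tau)}{4(v+\tau)^2}.$$
This function satisfies
$$w(\eta)=\frac v4-\frac{v\tau^2}{4(v+\tau)^2}\ge\frac v4-\frac\tau{16},\qquad(\log w)'(\eta)=1+\frac v{2(v+2\tau)}-\frac v{v+\tau}\in[0,1].\tag{5.7}$$

*Step 3: the error.* This step follows the self-concordance argument of Bach (2010) and JXX, in the symmetrized form used by Huang and Zhang (2012). Work on the event (5.6). Let $\delta=\hat\beta_\tau-\beta^*$, which we may assume is nonzero, and put
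$$\Delta=\delta^T\big(\nabla f_\tau(\hat\beta_\tau)-\nabla f_\tau(\beta^*)\big)\ge0 .$$
The optimality conditions give
$$\delta^T\nabla f_\tau(\hat\beta_\tau)\le\lambda(\|\beta^*\|_1-\|\hat\beta_\tau\|_1)\le\lambda(\|\delta_T\|_1-\|\delta_{T^c}\|_1).$$
Hence
$$0\le\Delta\le\lambda(1+1/c)\|\delta_T\|_1-\lambda(1-1/c)\|\delta_{T^c}\|_1 .$$
So $\delta$ lies in the cone of (III). Writing $N=\sqrt{Q(\delta)}/\kappa$, we obtain
$$\|\delta\|_1\le(1+L)\sqrt s\,N,\qquad\Delta\le2\lambda\sqrt s\,N.\tag{5.8}$$

Put $\zeta=R\|\delta\|_1$. By (I), $|x_i^T\delta|\le\zeta$ and $\frac1n\|X\delta\|_2^2\le\|\delta\|_1^2$. It follows from (5.7) that
$$\Delta\ge\frac1n\sum_i(x_i^T\delta)^2w(x_i^T\beta^*)\int_0^1e^{-\zeta r}dr\ge\frac{1-e^{-\zeta}}\zeta\Big(\kappa^2N^2-\frac\tau{16}\|\delta\|_1^2\Big).$$
Since $\tau\le R\lambda$ and $h<1$, (5.8) shows that the last bracket is at least $\kappa^2N^2/2$. Therefore
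$$N\le\frac\zeta{1-e^{-\zeta}}\cdot\frac{4\lambda\sqrt s}{\kappa^2}.\tag{5.9}$$
Combining this with $\zeta\le R(1+L)\sqrt sN$ gives $1-e^{-\zeta}\le4(1+L)R\lambda s/\kappa^2\le h$. Thus $\zeta\le G(h)$, which is the $\ell_1$ bound.

Under (III⁺) we have $\|\delta\|_2\le N$. The function $\zeta/(1-e^{-\zeta})$ is increasing, so (5.9) yields
$$\|\delta\|_2\le\frac{G(h)}h\cdot\frac{4\lambda\sqrt s}{\kappa^2}\le\frac{G(h)}{R\sqrt s}.\qquad∎$$

**Proof of Corollary 3.4.** The assumptions imply $s\le p/10$ and $\log(p/(s\alpha))\ge\frac12\log(p/\alpha)$. Hence $u_0\ge c_0u/2$, and the lower bounds follow from Theorem 3.1 and $\mathcal C^+\subseteq\mathcal C$. Since $\log(2p/\alpha)\le2\log(p/\alpha)$, choice (a) in Theorem 3.3 has $h\le C_Lu$. This gives the upper bounds. ∎

**Proof of Theorem 4.1.** We show that a penalty strong enough to suppress the noise also destroys part of the signal. Dichotomies of this kind appear in Zhang et al. (2017) and Bellec (2018). Vectors are written as $\delta=(\delta',\delta'',\delta''')$, following the three parts of (4.2).

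*Step 1: the conditions.* Conditions (I) and (II) are clear. The intensity is $1$ for $i<k$ and $k^{-2}e^{\epsilon t}\le1$ for $i\ge k$.

Let $g(\omega)=\sum_j\delta_j'''\chi_j(\omega)$ and $\|g\|^2=\frac1d\sum_\omega g(\omega)^2$. Both $\epsilon$ and $g$ have mean zero, so
$$\sum_{\epsilon,\omega}(x_{i\epsilon\omega}^T\delta)^2=2d\big\{(H_i^T\delta')^2+(H_i^T\delta'')^2+\|g\|^2\big\}.$$
Each of the $k+1$ copies of the constant row has weight $\sqrt\mu\ge1/(2k)$. Thus every row of the Hadamard matrix receives total weight at least $1/2$. By orthogonality,
$$Q(\delta)\ge\frac{dk}{4n}\big(\|\delta'\|_2^2+\|\delta''\|_2^2+\|g\|^2\big)=\frac1{16}\big(\|\delta_T\|_2^2+\|g\|^2\big).$$
This proves (III). If $p=s+d-1$, the characters are distinct and $\|g\|=\|\delta'''\|_2$, which proves (III⁺).

*Step 2: the event.* For a nonconstant character $\chi$, put $\xi_\chi=\frac1n\sum_{i,\epsilon,\omega}\chi(\omega)y_{i\epsilon\omega}$. Let $\mathcal E_1$ be the event that at least $n^{0.6}$ such characters satisfy $\xi_\chi\ge\theta$.

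The totals $Y_\omega=\sum_{i,\epsilon}y_{i\epsilon\omega}$ are independent Poisson variables with a common mean $\bar m\ge k$. Put
$$Z_\chi=(d\bar m)^{-1/2}\sum_\omega\chi(\omega)(Y_\omega-\bar m).$$
Then $\xi_\chi=\sqrt{d\bar m}\,Z_\chi/n$ and $d\bar m\ge n/4$. Hence $Z_\chi\ge\frac14\sqrt{\log n}$ implies $\xi_\chi\ge\theta$.

We use the Berry–Esseen theorem in dimensions one and two (Bentkus, 2005). If independent centered vectors $V_\omega$ have a sum with identity covariance, the probability that the sum lies in a convex set differs from the standard Gaussian probability by at most $C\sum_\omega\mathbb E\|V_\omega\|_2^3$. For $Z_\chi$, and for pairs $(Z_\chi,Z_{\chi'})$ with $\chi\ne\chi'$, this error is $O(d^{-1/2})$. Indeed, distinct characters are orthogonal, and a standardized Poisson variable with mean at least one has fourth moment at most $4$.

Let $\pi_n=n^{-1/32+o(1)}$ be the standard Gaussian tail probability at $\frac14\sqrt{\log n}$. The number of $\chi$ with $Z_\chi\ge\frac14\sqrt{\log n}$ has mean $(d-1)(\pi_n+O(d^{-1/2}))$ and variance $O(d^{3/2})$. Since $d\ge n^{2/3}/2$, we have $d^{-1/2}=o(\pi_n^2)$ and $d\pi_n/n^{0.6}\to\infty$. Chebyshev's inequality gives $\mathbb P(\mathcal E_1)\to1$.

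Next put
$$W_i=\sum_{\epsilon,\omega}\epsilon\,y_{i\epsilon\omega},\qquad W=\sum_{i\ge k}W_i,\qquad\Lambda=\frac{2(k+1)d}{k^2}\le\frac n{k^2}.$$
For $i<k$ we have $\mathbb EW_i^2=2d$. Also $\mathbb EW=\Lambda\sinh t$ and $\operatorname{Var}W=\Lambda\cosh t$. Define
$$V=\sum_{i<k}\frac{W_i^2}{2d}+\frac{2(W-\mathbb EW)^2}\Lambda,\qquad U=\frac1n\sum_{i\ge k}\sum_{\epsilon,\omega}(\mu_{i\epsilon\omega}-y_{i\epsilon\omega}).$$
Then $\mathbb EV\le k+3$ and $\mathbb EU^2\le1/n$. By Markov's inequality, the event
$$\mathcal E_2=\{V<kn\theta^2/64,\ \ U\le\theta/16\}$$
has probability $1-O(1/\log n)$.

From now on we work on $\mathcal E_1\cap\mathcal E_2$, with $n$ larger than an absolute constant. Let $\tilde\beta=(b',b'',b''')$ be a global minimizer and put $\delta=\tilde\beta-\beta^*$. We may assume $\|\delta\|_1\le1/4$, since otherwise both conclusions hold.

*Step 3: the penalty must be large.* We claim that
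$$\rho(\theta/4)\ge\theta^2/16.\tag{5.10}$$
The fitted intensities factor as $A_{i\epsilon}e^{g(\omega)}$, with $g$ as in Step 1 and $A_{i\epsilon}\le e^{1/4}$. Let $\bar A$ be the average of the $A_{i\epsilon}$, and let $F_\chi=\frac1d\sum_\omega\chi(\omega)e^{g(\omega)}$. The partial derivative of $\ell$ at $\tilde\beta$, in a coordinate carrying the character $\chi$, equals $\bar AF_\chi-\xi_\chi$.

A product of characters is a character. Expanding $e^g$ in its power series therefore gives
$$\sum_\chi|F_\chi|\le e^{\|\delta'''\|_1}\le e^{1/4}.$$
Thus $\bar A|F_\chi|>\theta/2$ for at most $4/\theta<n^{0.6}$ characters. By $\mathcal E_1$, some coordinate $j$ has $\partial_j\ell(\tilde\beta)\le-\theta/2$.

Increase this coordinate by $\theta/4$. Along the way all intensities are at most $e^{1/2}<2$, so $\partial_j^2\ell\le2$. Hence $\ell$ decreases by at least $\theta^2/8-\theta^2/16=\theta^2/16$. By admissibility, the penalty increases by at most $\rho(\theta/4)$. Minimality of $\tilde\beta$ proves (5.10).

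*Step 4: proof of (i).* Suppose that $\|\delta\|_1\le t/4$. We compare $\tilde\beta$ with $\beta^\circ=(b',0,b''')$.

At least $k/2$ coordinates of $b''$ are at least $t/(2k)$. Moreover $t/(2k)\ge\theta/4$, because $k\ge64$ and $k\theta\le1$. By (5.10), passing to $\beta^\circ$ lowers the penalty by at least $k\theta^2/32$.

The intensities $\mu^\circ_{i\omega}$ of $\beta^\circ$ do not depend on $\epsilon$. They are at least $1/2$ for $i<k$ and at least $1/(2k^2)$ for $i\ge k$. Put $v_i=H_i^Tb''$, which equals $v_k$ for all $i\ge k$. Using $\cosh v-1\ge v^2/2$,
$$\begin{aligned}n\{\ell(\beta^\circ)-\ell(\tilde\beta)\}&=\sum_iW_iv_i-2\sum_{i,\omega}\mu^\circ_{i\omega}(\cosh v_i-1)\\&\le\sum_{i<k}\Big(W_iv_i-\frac{dv_i^2}2\Big)+Wv_k-\frac{\Lambda v_k^2}4\\&\le\sum_{i<k}\frac{W_i^2}{2d}+\frac{W^2}\Lambda\ \le\ V+2\Lambda\sinh^2t .\end{aligned}$$
Since $t\le1$ and $t\le k^{3/2}\theta/14$,
$$2\Lambda\sinh^2t\le3nt^2/k^2\le kn\theta^2/64 .$$
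On $\mathcal E_2$ this gives $\ell(\beta^\circ)-\ell(\tilde\beta)<k\theta^2/32$. So $\beta^\circ$ has a strictly smaller objective than $\tilde\beta$, a contradiction. Hence $\|\delta\|_1>t/4$, which implies (i).

*Step 5: proof of (ii).* For the Lasso, (5.10) says that $\bar\lambda\ge\theta/4$. Each nonnegative coordinate of $b'$ contributes at least $1/k$ to $\|\delta\|_1$, so there are at most $k/4$ of them. The one-sided derivative of the penalty at $\tilde\beta$ in the direction $(\mathbf 1/k,0,0)$ is therefore at most $-\bar\lambda/2\le-\theta/8$.

Rows with $i<k$ are orthogonal to this direction. The derivative of $\ell$ in this direction is
$$\frac1n\sum_{i\ge k}\sum_{\epsilon,\omega}\mu_{i\epsilon\omega}\big(e^{x_{i\epsilon\omega}^T\delta}-1\big)+U\le\frac e{k^2}\big(e^{\|\delta\|_1}-1\big)+\frac\theta{16}\le\frac{4\|\delta\|_1}{k^2}+\frac\theta{16}.$$
At a minimizer the two derivatives have a nonnegative sum. It follows that
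$$\|\delta\|_1\ge\frac{k^2\theta}{64}=2^{-11}s^2\sqrt{\frac{\log n}n}.\qquad∎$$

## References

Abramovich, F. and Grinshtein, V. (2016). Model selection and minimax estimation in generalized linear models. *IEEE Trans. Inform. Theory* 62.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* 4.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

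Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* 48.

Huang, J. and Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *J. Mach. Learn. Res.* 13.

Ivanoff, S., Picard, F. and Rivoirard, V. (2016). Adaptive Lasso and group-Lasso for functional Poisson regression. *J. Mach. Learn. Res.* 17.

Jia, J., Xie, F. and Xu, L. (2019). Sparse Poisson regression with penalized weighted score function. *Electron. J. Statist.* 13, 2898–2920. We refer to the 2017 version, arXiv:1703.03965.

Jiang, X., Raskutti, G. and Willett, R. (2015). Minimax optimal rates for Poisson inverse problems with physical constraints. *IEEE Trans. Inform. Theory* 61.

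Lee, K.-Y. and Courtade, T. A. (2020). Minimax bounds for generalized linear models. *NeurIPS* 33.

Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

Li, Y.-H., Scarlett, J., Ravikumar, P. and Cevher, V. (2015). Sparsistency of $\ell_1$-regularized M-estimators. *AISTATS*; arXiv:1410.7605.

Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.

Ostrovskii, D. M. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Statist.* 15.

Rohban, M. H., Motamedvaziri, D. and Saligrama, V. (2015). Minimax optimal sparse signal recovery with Poisson statistics. arXiv:1501.05200.

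Sardy, S., van Cutsem, M. and van de Geer, S. (2026). The pivotal information criterion. arXiv:2603.04172.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* 11.
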